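# On the length of limit cycles in diluted neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which cycle lengths occur in networks of $N$ binary neurons with parallel dynamics on sparse random graphs, when the couplings are Gaussian and neither symmetric nor antisymmetric. The 4-cycles of these networks have been used to measure their memory capacity. We prove that, without a bias, every network on a tree with nonvanishing local fields has a fixed point or a 4-cycle, so that no tree-shaped motif can forbid period 4. This protection is lost with the spin-flip symmetry. For any fixed bias $h\neq0$, on Erdős–Rényi graphs of any fixed mean connectivity and on random regular graphs of degree at least 4, with high probability *every* limit cycle has length at least $\exp(N^a)$ for some $a>0$. On subcritical Erdős–Rényi graphs this is optimal up to the value of $a$, and for $|h|\le1$ the shortest cycle stays bounded in probability exactly when $h=O(N^{-1/2})$. At zero bias, on Erdős–Rényi graphs and on random regular graphs of degree at least 3, almost all attractors are again at least stretched-exponentially long, and 4-cycles are an exponentially small fraction of them.

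## I. Introduction

In the attractor picture of memory, a recurrent network recalls an item by settling into a persistent pattern of activity [1]. Fixed points represent static memories and limit cycles represent temporal ones. A cycle is useful only if it can be traversed in a reasonable time, so the length of the attractors matters as much as their number.

For binary neurons updated in parallel, two cases are classical. Symmetric couplings allow only the lengths 1 and 2, for arbitrary thresholds [2]. Antisymmetric couplings with zero thresholds give length 4 [3]. Between these extremes, fully connected random networks pass from short cycles to exponentially long ones as the symmetry is reduced [4], and their mean number of cycles was studied in [5].

Hwang, Lanza, Parisi, Rocchi, Ruocco and Zamponi [6] considered sparse random graphs with bidirectional links. They found a two-neuron motif that forces every cycle length to be a multiple of 4, and they counted the 4-cycles by belief propagation. Their numerics suggested that these cycles dominate, although they could not exclude rarer motifs that forbid them.

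Long cycles are known in other settings. They can be engineered in Hopfield networks [7,8], and they arise in critical random directed networks as least common multiples of the periods of independent loops [9] (see also [10]). Majority networks with block-sequential updates can simulate circuits [11]. These mechanisms use loops in the graph, and a sparse random graph has very few short ones. On trees, the closest result we know gives cycles of length linear in the size, for sequential bi-threshold dynamics [12].

Here we ask why the networks of [6] should have short cycles at all, and whether these survive a small firing threshold. We find that, at zero threshold, an orbit of period dividing 4 exists on every tree. Once a threshold is present, a tree of $O(\ln n)$ neurons can instead force any prescribed integer $n$ to divide the length of all cycles. Trees of logarithmic size are abundant in a sparse random graph, and this makes even the shortest cycle extremely long. Section II defines the model, Section III states the results with their hypotheses, and the appendices contain the proofs.

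## II. Model

The neurons $\sigma_i=\pm1$, $i=1,\dots,N$, sit on the nodes of a graph and evolve by

$$
\sigma_i^{t+1}=\operatorname{sgn}\Big(h+\sum_{j\in\partial i}J_{ij}\sigma_j^t\Big). \tag{1}
$$

The argument of the sign is the *local field*, and $h$ is a bias, that is, a firing threshold $-h$. Flipping all spins reverses $h$, so we take $h\ge0$. Isolated neurons are kept constant. The model of [6] is the case $h=0$.

The graph is either an Erdős–Rényi (ER) graph with link probability $c/N$ or a random regular (RR) graph of degree $c$. Independently on each link,

$$
J_{ij}=\Big(1-\frac\epsilon2\Big)S_{ij}+\frac\epsilon2A_{ij},\qquad
J_{ji}=\Big(1-\frac\epsilon2\Big)S_{ij}-\frac\epsilon2A_{ij}, \tag{2}
$$

where $S_{ij}$ and $A_{ij}$ are independent standard Gaussians. **Throughout, $c>0$ and $0<\epsilon<2$ are fixed.** The pair $(J_{ij},J_{ji})$ is then a nondegenerate Gaussian vector, and almost surely no local field of a non-isolated neuron vanishes.

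The length of a limit cycle is its least period. We write $\ell_{\min}$ and $\ell_{\max}$ for the smallest and largest lengths in a sample, and $Z_L$ for the number of states whose period divides $L$. "With high probability" (w.h.p.) refers to the graph and the couplings as $N\to\infty$.

## III. Results

### A. Period four on trees

The first result is deterministic.

**Theorem 1.** *Consider a finite tree with $h=0$ and arbitrary real couplings such that no local field can vanish. There is a trajectory in which every neuron is either constant or satisfies $\sigma_i^{t+2}=-\sigma_i^t$. In particular $Z_4>0$. The same holds if a single neuron carries an arbitrary bias, again provided that no local field can vanish.*

Appendix A constructs this trajectory in two passes over the tree.

Theorem 1 settles the possibility left open in [6] for all motifs without loops. If the links touching a set of neurons form a forest, the period-4 constraints of those neurons can be satisfied simultaneously. It also shows that at $L=4$ and $h=0$ belief propagation never meets a contradiction. Started from uniform messages, each iteration counts solutions on a finite computation tree, and such solutions exist.

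The absence of loops is needed. If four neurons on a square each copy their predecessor, with one sign reversed, then $\sigma_i^{t+4}=-\sigma_i^t$ and $Z_4=0$.

### B. The shortest cycle at fixed bias

With symmetric couplings a bias cannot create long cycles [2]. For $0<\epsilon<2$ it removes all the short ones.

**Theorem 2.** *Fix $h>0$.*

*(i) For ER graphs, and for RR graphs with $c\ge4$, there is $a=a(c,\epsilon,h)>0$ such that w.h.p. the length of every limit cycle is divisible by every positive integer $n\le N^a$. Consequently*

$$\ln\ell_{\min}\ge(1-o(1))N^a .$$

*For RR graphs with $c=3$ the same holds with $a\ln N$ in place of $N^a$.*

*(ii) For ER graphs with $c<1$ there is $b=b(c)<1$ such that w.h.p. $\ln\ell_{\max}\le N^b$. This bound also holds at $h=0$.*

Thus, under the hypotheses of (i), $Z_L=0$ w.h.p. for every fixed $L$, however small the bias. The effect does not require a giant cluster. For ER graphs with $c<1$, all cycle lengths lie between two stretched exponentials.

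The proof, in Appendix C, uses a family of resettable timers. Timers of coprime periods $n_1$ and $n_2$ combine into one of period $n_1n_2+1$, so any period $n$ is reached with $O(\ln n)$ neurons. The timers work from every initial condition, which is why the conclusion covers all cycles.

### C. Crossover at small bias

A small bias changes the update rule of a given neuron with probability of order $h$. By Theorem 1, one such neuron in a tree is harmless. Two can suffice to destroy period 4, and so the relevant parameter is $Nh^2$.

**Theorem 3.** *Let $h=h_N\in[0,1]$.*

*(i) Consider ER graphs, or RR graphs with $c\ge3$. If $Nh^2\to\infty$, then for each fixed $n$, w.h.p. the length of every limit cycle is divisible by $n$.*

*(ii) Consider ER graphs with $c<1$. If $Nh^2$ is bounded, then $\ell_{\min}$ is bounded in probability. If $Nh^2\to0$, then*

$$\liminf_{N\to\infty}\ \mathbb P(\ell_{\min}=4)\ \ge\ \sqrt{1-c}\;e^{c/2+c^2/4}.$$

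For subcritical ER graphs and $h\le1$, the shortest cycle is therefore bounded in probability if and only if $h=O(N^{-1/2})$. The proof is in Appendix D.

### D. Typical cycles at zero bias

We now return to the model of [6]. A tree can no longer force a long period, but it can still support one, and nearly all attractors use this freedom.

**Theorem 4.** *Let $h=0$, and consider ER graphs, or RR graphs with $c\ge3$. There are $K,\delta>0$, depending on $c$ and $\epsilon$, such that w.h.p. the following hold.*

*(i) For every integer $2\le n\le N^{1/K}$, the fraction of limit cycles whose length is not divisible by $n$ is at most $\exp(-N/n^K)$. The same bound holds for the fraction of initial states attracted to these cycles.*

*(ii) $Z_8\ge e^{\delta N}Z_4$.*

Taking $n=3$ shows that 4-cycles are exponentially rare, both in number and in the total size of their basins. Summing over $n\le N^{1/(2K)}$ shows that all but a fraction $Ne^{-\sqrt N}$ of the attractors have length at least $\exp[(1-o(1))N^{1/(2K)}]$. The same is true of the attractors reached from random initial states.

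The proof, in Appendix E, shows that unbiased networks on trees of maximum degree 3 can simulate one-dimensional cellular automata at a constant cost per cell. Degree 3 is needed. On a path, each neuron copies or negates its stronger neighbour, and all cycle lengths divide 4.

## IV. Conclusion

The length 4 has a special status in diluted networks without bias. It is forced by a two-neuron motif [6], and by Theorem 1 no tree forces more. This status depends on the spin-flip symmetry: in the ensembles of Theorem 2, any fixed bias leaves no cycle of bounded length. Even at zero bias, the number of 4-cycles is exponentially smaller than the total number of attractors.

These statements are asymptotic. Our motifs are rare, and we have not tried to optimize $a$, $K$ or $\delta$. There is thus no conflict with the numerical findings of [6] for $N\le1000$.

Two questions are not settled here. We prove that exact 4-cycles exist with probability bounded away from zero only for $c<1$; above the percolation threshold, Theorem 1 excludes tree-shaped obstructions but not global ones. Also, for biased cubic graphs our lower bound on $\ell_{\min}$ is only polynomial in $N$.

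## Appendix A: Periodic orbits on trees

We prove Theorem 1. Root the tree and let $d_i$ be the depth of $i$. For a vanishing coupling we use the convention $\operatorname{sgn}0=1$.

*Upward pass.* Starting from the leaves, define

$$D_i=\sum_{k\text{ child of }i}\tau_k|J_{ik}|,$$

where the signs $\tau$ are assigned as follows. Let $p$ be the parent of $i$, with $J_{ip}=0$ at the root. The numbers $D_i\pm J_{ip}$ are possible local fields of $i$, so $|D_i|\ne|J_{ip}|$.

- If $|D_i|>|J_{ip}|$, call $i$ a *leader* and set $\tau_i=\operatorname{sgn}D_i$. The root is a leader.
- If $|D_i|<|J_{ip}|$, call $i$ a *follower* and set $\tau_i=\operatorname{sgn}J_{ip}\operatorname{sgn}J_{pi}$.

*Downward pass.* We assign a type $\kappa_i=\pm1$ and a sign $s_i=\pm1$. The root gets $\kappa_i=\tau_i$ and $s_i=1$. For the other nodes,

$$
\begin{aligned}
\text{leader:}&\quad \kappa_i=\tau_i,&& s_i=s_p\operatorname{sgn}J_{pi},\\
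\text{follower:}&\quad \kappa_i=\kappa_p,&& s_i=\kappa_ps_p\operatorname{sgn}J_{ip}.
\end{aligned}
$$

Set $\sigma_i^t=s_i$ if $\kappa_i=1$, and $\sigma_i^t=s_i(-1)^{\lfloor(t+d_i)/2\rfloor}$ if $\kappa_i=-1$. If $k$ is a child of $i$ of the same type, then

$$\sigma_i^{t+1}\sigma_k^t=s_is_k,\qquad \sigma_k^{t+1}\sigma_i^t=\kappa_is_is_k. \tag{3}$$

*Verification.* For every child $k$ of $i$,

$$\sigma_i^{t+1}J_{ik}\sigma_k^t\ge\kappa_i\tau_k|J_{ik}|.$$

If $k$ is a follower, or a leader of the same type as $i$, this is an equality by (3). If $k$ is a leader of the other type, the right side is $-|J_{ik}|$ and the bound is trivial. Summing over the children gives

$$\sigma_i^{t+1}\sum_jJ_{ij}\sigma_j^t\ \ge\ \kappa_iD_i+\sigma_i^{t+1}J_{ip}\sigma_p^t.$$

For a leader the right side is at least $|D_i|-|J_{ip}|>0$. For a follower the last term equals $|J_{ip}|$ by (3), so the right side is at least $|J_{ip}|-|D_i|>0$. Hence the trajectory obeys (1).

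*One biased neuron.* Suppose that $i$ alone has a bias $h$. Replace the bias by a path $i-u-v$ with two new neurons and couplings $J_{iu}=h$, $J_{ui}=0$, $J_{uv}=J_{vu}=1$. Apply the result just proved to this unbiased tree. Since $\sigma_u^{t+2}=\sigma_u^t$, the neuron $u$ must be constant. After a global flip we may assume $\sigma_u=1$, and then $u$ supplies exactly the required bias. ∎

## Appendix B: Isolated copies of a motif

A *motif* is a network on a tree with $k\ge2$ nodes, degrees at most $\Delta$ and couplings in $[-B,B]$, whose local fields always have modulus at least $\mu>0$. In the RR ensemble we require $\Delta\le c$. An *isolated copy* is a set of neurons that follow the update rules of the motif and do not affect the update of any other neuron. Disjoint isolated copies are thus independent factors of the dynamics, even inside a connected graph.

**Lemma 1.** *There is a constant $C$, depending only on $c,\epsilon,\Delta,B,\mu$ and an upper bound on $h$, such that with probability at least $1-e^{Ck}/N$ the network contains at least $Ne^{-Ck}$ disjoint isolated copies of a given motif.*

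*Proof.* Let $T$ be the tree. The value of $C$ may increase from line to line, and we may assume $e^{Ck}<N$. We first find at least $Ne^{-Ck}$ *sites* for $T$ in the graph.

In the ER ensemble a site is a connected component isomorphic to $T$. Since $|\mathrm{Aut}\,T|\le k(\Delta!)^k$, the number $X$ of sites satisfies

$$
\mathbb EX\ge\frac{N(N-1)\cdots(N-k+1)}{|\mathrm{Aut}\,T|}\Big(\frac cN\Big)^{k-1}\Big(1-\frac cN\Big)^{kN}\ge Ne^{-Ck}.
$$

Distinct components are disjoint, so $\mathbb E[X(X-1)]\le(\mathbb EX)^2(1-c/N)^{-k^2}$. Chebyshev's inequality gives

$$\mathbb P(X<\mathbb EX/2)\le4/\mathbb EX+O(k^2/N)\le e^{Ck}/N.$$

In the RR ensemble, explore the ball of radius $k+2$ around a node in the configuration model. It contains a loop with probability at most $e^{Ck}/N$. Conditioning on a simple graph changes this by a bounded factor [13]. By Markov's inequality, at least half of these balls are trees, except with probability $e^{Ck}/N$. Choose greedily $Ne^{-Ck}$ disjoint ones, and embed $T$ in each with one node at the centre. These are the sites.

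At each site we now prescribe the couplings of the motif on $T$. In the RR case we also prescribe zero couplings on the links leaving $T$. Each outside neighbour of $T$ is given an input of strength $h+1$ from one node outside $T$ and zero input from the others, so that it copies that node.

The site is then an isolated copy. It remains one if each of these $O(k)$ couplings is changed by less than $\min(\mu,1)/\max(\Delta,c)$. The density of $(J_{ij},J_{ji})$ is bounded below on bounded sets, so this event has probability at least $e^{-Ck}$. Given the graph, the events at different sites are independent, and Chebyshev's inequality completes the proof. ∎

We will also use a parity observation. On a tree, the values $\sigma_i^t$ with $t+d_i$ even evolve independently of those with $t+d_i$ odd. We call these two families the *sectors*. On a limit cycle of length $\ell$, the shift by $2\ell$ preserves each sector. Therefore:

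$$\text{if a neuron has least period }2n\text{ within one sector, then }n\mid\ell. \tag{4}$$

## Appendix C: Motifs forcing a prescribed period

**Lemma 2.** *Let $h>0$ and $n\ge2$. There is a motif with $\Delta=4$, $B=3h$, $\mu=h$ and at most $10\log_2n+1$ nodes, all of whose limit cycles have length divisible by $n$. With $\Delta=3$, the same can be achieved with $2n-1$ nodes.*

*Proof.* We say that a neuron *fires* when it equals $+1$. A *timer* is defined recursively. It consists of a head $x$, a leaf $y$ attached to $x$, and $m\in\{0,1,2\}$ smaller timers whose heads $x_1,\dots,x_m$ are children of $x$. The smaller timers must have coprime labels $n_j$, and the new timer has label

$$n=1+\prod_{j=1}^mn_j .$$

For $m=0$ this gives $n=2$. Let $p$ be the parent of $x$. We choose the couplings so that the local fields of $y$ and $x$ are, respectively,

$$h(2x+1),\qquad h\Big[(m+1)p-y+\sum_jx_j+1\Big].$$

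Both are odd multiples of $h$. The leaf copies $x$. Hence $x$ fires at time $t$ if and only if

- $p$ fires at $t-1$, or
- all the $x_j$ fire at $t-1$ and $x$ does not fire at $t-2$.

We prove two claims by induction on the timer, for arbitrary behaviour of $p$.

**(a)** Suppose that $x$ fires at $s$, that $t-s$ is positive and even, and that $p$ is silent at $s+1,s+3,\dots,t-1$. Then $x$ fires at $t$ if and only if $2n\mid t-s$.

**(b)** The head $x$ fires infinitely often in each sector.

For (a) it suffices to treat $t\le s+2n$ and then restart from $s+2n$. The head is silent at $s+2$ because it fired at $s$. Now let $s+4\le t\le s+2n$, and suppose that $x$ has been silent at $s+2,\dots,t-2$. Every $x_j$ fired at $s+1$. By (a) for the smaller timers, $x_j$ fires at $t-1$ exactly when $2n_j\mid t-s-2$. By coprimality, all of them do so exactly when $2(n-1)\mid t-s-2$. In the given range this means $t=s+2n$, which proves (a).

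For (b), suppose that $x$ is eventually silent in some sector. By (b) and (a) for the smaller timers, each $x_j$ eventually fires in that sector with period $2n_j$. By the Chinese remainder theorem they fire simultaneously infinitely often, whatever their phases. Then $x$ fires, a contradiction.

For the outermost head, attach an extra leaf with zero incoming coupling. This leaf always fires, and we read it with reversed sign so that it acts as a silent parent. By (a) and (b), on any limit cycle the head fires exactly once every $2n$ steps in each sector. By (4), $n$ divides the cycle length.

It remains to choose the timers. If $n\ge7$ and $n\equiv3\pmod4$, use two smaller timers with the coprime labels $2$ and $(n-1)/2$. For any other $n\ge3$, use one smaller timer with label $n-1$. (The recursion through $n-1$ resembles that of Pratt's primality certificates [14].)

For $n\le6$ there are $n-1$ heads. For $n\ge7$, at most five heads are spent before the label is at least halved. By induction there are at most $5\log_2n$ heads, each with one leaf. Using only the step $n-1\to n$ gives the version with $\Delta=3$. ∎

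*Proof of Theorem 2.* By Lemmas 1 and 2, the timer with label $n$ is absent with probability at most $n^\beta/N$, for a constant $\beta$. If $a(\beta+1)<1$, a union bound shows that w.h.p. all timers with $n\le N^a$ are present. For cubic graphs the bound is $e^{\beta n}/N$, which allows $n\le a\ln N$. Part (i) now follows from the prime number theorem in the form $\ln\operatorname{lcm}(1,\dots,m)\sim m$.

For (ii), let $\gamma=c-1-\ln c>0$. The component of a given node has more than $k$ nodes with probability at most $e^{-\gamma k}$ [15]. Put

$$k=\Big\lfloor\frac{\ln N}{\gamma+\ln2}\Big\rfloor,\qquad b_0=\frac{\ln2}{\gamma+\ln2}.$$

Components with at most $k$ nodes have periods dividing $\operatorname{lcm}(1,\dots,2^k)=\exp O(N^{b_0})$. The other components contain $Y$ nodes in total, with $\mathbb EY=O(N^{b_0})$, and they multiply the period by at most $2^Y$. By Markov's inequality, any $b\in(b_0,1)$ works. ∎

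## Appendix D: Motifs with two biased neurons

Consider a chain $x_0,\dots,x_n$, with $n\ge2$, whose ends are held at $x_0=+1$ and $x_n=-1$. Attach to each interior node a leaf that copies it, and choose couplings of equal modulus such that

$$x_i^{t+1}=\operatorname{maj}\big(x_{i-1}^t,\,-x_i^{t-1},\,x_{i+1}^t\big). \tag{5}$$

Within a sector, this is the elementary cellular automaton 178 with even and odd nodes updated alternately. Long cycles of this rule under non-parallel updates appear in [12,16].

**Lemma 3.** *On every limit cycle of this chain, and in each sector, $x_1=-1$ exactly once every $2n$ steps. In particular, $n$ divides the cycle length.*

*Proof.* Fix a sector and call a link a *wall* if the latest values of its endpoints disagree. Updating an interior node with one adjacent wall moves the wall to its other link. Two adjacent walls are both removed, and if there are none, nothing happens. A surviving wall therefore travels one link per step, and at each end it waits one step and turns back.

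The number of walls is odd and cannot increase. On a limit cycle it is constant, so walls never meet and their order is preserved. Each wall visits the first link, so there is only one. Its round trip takes $2n$ steps, and an update gives $x_1=-1$ exactly when it moves the wall to the first link. The last statement follows from (4). ∎

*Proof of Theorem 3(i).* Let $z$ be a neuron that is copied by all its neighbours. Then

$$z^{t+1}=\operatorname{sgn}\Big(h+z^{t-1}\sum_jJ_{zj}\Big).$$

If $|\sum_jJ_{zj}|<h$, then $z$ and its neighbours are eventually fixed at $+1$.

Attach one such neuron to each end of the chain, and reverse the sign with which $x_{n-1}$ reads its end. In the RR ensemble, add leaves so that both new neurons have degree $c$. All couplings other than the inputs of these two neurons can be prescribed in $\{0,\pm2\}$. They have a tolerance independent of $h\le1$, as in Appendix B.

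The two conditions $|\sum_jJ_{zj}|<h$ cut out a volume of order $h^2$ in a bounded set of couplings. Each site therefore carries the motif with probability at least a constant times $h^2$, independently of the other sites. By the proof of Lemma 1 there are w.h.p. at least a constant times $N$ sites. If $Nh^2\to\infty$, one of them succeeds w.h.p., and Lemma 3 applies. ∎

*Proof of Theorem 3(ii).* Call a non-isolated neuron $i$ *sensitive* if $|\sum_jJ_{ij}\sigma_j|\le h$ for some configuration. Removing the bias of any other non-isolated neuron does not change its rule. By Theorem 1, every tree component with at most one sensitive neuron has an orbit of period dividing 4. If $Y$ is the number of nodes in the remaining components, then $\ell_{\min}\le4\cdot2^Y$.

A node lies in a component with a loop only if it starts a path whose last node has an extra link to an earlier one. This has probability at most $N^{-1}\sum_kkc^k$. Such components therefore contribute $O(1)$ to $\mathbb EY$.

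Given the graph, the covariance matrix of all couplings is at least $\lambda I$, with $\lambda=\lambda(\epsilon)>0$. Two signed sums from different rows use disjoint entries, so their joint density is at most $1/(2\pi\lambda)$. Hence two distinct neurons $i,j$ are both sensitive with probability at most $Ch^22^{|\partial i|+|\partial j|}$.

Let $\mathcal C_i$ be the component of $i$. Using $2^{r+s}\le(4^r+4^s)/2$, the expected number of nodes in components with two sensitive neurons is at most

$$Ch^2\sum_i\mathbb E\big[|\mathcal C_i|^2\,4^{|\partial i|}\big]=O(Nh^2).$$

The last estimate follows from Cauchy–Schwarz, since $|\mathcal C_i|$ has an exponential tail and $\mathbb E\,16^{|\partial i|}\le e^{15c}$. Thus $\mathbb EY=O(1+Nh^2)$, which proves the first assertion.

If $Nh^2\to0$, w.h.p. no component has two sensitive neurons. For $c<1$ the number of loops is asymptotically Poisson with mean $\sum_{k\ge3}c^k/(2k)$ [13]. The graph is therefore a forest with limiting probability $\sqrt{1-c}\,e^{c/2+c^2/4}$. When both events occur, $\ell_{\min}\le4$. Finally, Lemma 1 provides w.h.p. a copy of the two-neuron motif of [6], with couplings $2$ and $-2$, and this forces $4\mid\ell_{\min}$. ∎

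## Appendix E: Long cycles at zero bias

**Lemma 4.** *Let $h=0$. For every $n\ge2$ there is a motif with $\Delta=3$, $B=\mu=1$ and $O(\ln n)$ nodes that has a limit cycle of length divisible by $n$.*

If degree 5 is allowed, this follows from Lemma 2 by replacing each bias with a constant pair of neurons, as in Appendix A. The construction below reaches degree 3. Clock-driven circuits were used in majority networks on graphs with loops in [11].

*Proof.* We write $0,1$ for $-1,+1$ and $\bar x$ for negation. Each neuron will copy one neighbour or take the majority of three, possibly negated. We specify a trajectory in one sector only, and call two time steps a *round*. Constants are supplied by pairs of neurons that copy each other.

*Step 1: periodic signals.* Fix $P\ge2$. The chain of Lemma 3 with $n=P$ produces, after negation, one pulse every $P$ rounds, in any chosen phase. Another neuron can read this signal from the leaf of $x_1$.

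A neuron with two input signals $f,g$ and a leaf of its own can follow either of the rules

$$x^{t+1}=\operatorname{maj}(f^t,g^t,\bar x^{t-1}),\qquad x^{t+1}=\operatorname{maj}(f^t,\bar g^t,x^{t-1}).$$

Its output is again read from its leaf, so no degree exceeds 3. The first rule outputs $f\vee g$, provided that this signal is never 1 in two consecutive rounds. The second is a latch, set by $f$ and reset by $g$.

Given a nonconstant $P$-periodic sequence, use the first rule to collect one pulse for each of its rises, and separately one for each of its falls. Feeding these two trains to a latch reproduces the sequence. Delays are absorbed in the phases of the chains. Thus every $P$-periodic signal is produced by a tree with $O(P^2)$ nodes.

*Step 2: a programmable path.* Take a path $u_0,v_0,u_1,v_1,\dots,v_M,u_{M+1}$ with both ends held at 0. Give each interior node its own control signal as a third input. A majority is an AND when the control is 0 and an OR when it is 1. We choose the signs so that one round performs

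$$v_i\leftarrow\bar u_i\diamond u_{i+1},\qquad\text{then}\qquad u_i\leftarrow v_{i-1}\diamond v_i,$$

where each $\diamond\in\{\wedge,\vee\}$ can be chosen separately at every node and in every round.

We store data bits in nonadjacent cells $u_i$ and keep the other cells at 0. Gates not mentioned below are ANDs. Three operations are available.

1. If all $v$-gates are ANDs, then $v_i=u_{i+1}$, so $u_i\leftarrow u_i\diamond u_{i+1}$. Each bit can therefore wait, move one cell to the left, or be erased.
2. Let a bit $x$ at position $i$ be surrounded by zeros, and make $v_i$ an OR. Then $(v_{i-2},\dots,v_{i+1})=(0,x,\bar x,0)$. The new $(u_{i-1},u_i,u_{i+1})$ can be chosen as $(0,0,\bar x)$ or as $(x,0,\bar x)$.
3. Let $(u_{i-1},u_i,u_{i+1})=(x,0,y)$ be surrounded by zeros, and make $v_{i-1}$ an OR. Then $(v_{i-2},\dots,v_{i+1})=(x,\bar x,y,0)$, and the new triple is $(0,\bar x\wedge y,0)$.

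Combining them, we can negate a bit, move it in either direction, duplicate it, and take the NAND of two consecutive bits.

These operations give XOR. From $(x,y)$ produce $(x,w,w,y)$ with $w=\mathrm{NAND}(x,y)$, and then compute $\mathrm{NAND}(\mathrm{NAND}(x,w),\mathrm{NAND}(w,y))$. They also exchange consecutive bits, by the standard planar crossover [17]:

$$(x,y)\to(x,\ x\oplus y,\ x\oplus y,\ y)\to(y,x).$$

Hence any fixed Boolean map of consecutive bits can be computed in a bounded window and a bounded number of rounds. The controls do not depend on the data.

*Step 3: cellular automata.* Fix a one-dimensional cellular automaton with finitely many states and a nearest-neighbour rule. Encode each cell as a block of bits in a segment of $W$ path cells. To perform one step, make three copies of each block, exchange the outer copies across the segment boundaries, and apply the rule, returning the result to the original positions.

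By Step 2, for a sufficiently large constant $W$ each of these stages runs in parallel in disjoint windows. After padding with waiting rounds, the step takes a constant number $P$ of rounds. The controls are then $P$-periodic, and Step 1 supplies each of them by a separate tree of bounded size. The whole network is a tree of maximum degree 3, with a bounded number of neurons per simulated cell.

*Step 4: a counter.* Take a fixed one-tape Turing machine that stores $n$ and a counter in binary on two tracks. In each pass, made of a fixed number of complete sweeps, it increments the counter and clears it if it equals $n$. It uses $O(\ln n)$ cells, and all passes last equally long. Recording the machine's head and state on the tape turns it into a cellular automaton, which we simulate as in Step 3.

Sampled once per pass, the data have least period $n$. Fill the other sector arbitrarily, and let $\ell$ be the length of the limit cycle reached. The first sector repeats after $\ell$ rounds, hence also after $\ell$ passes. Therefore $n\mid\ell$. ∎

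*Proof of Theorem 4.* Let $k=O(\ln n)$ be the size of the motif of Lemma 4. By Lemma 1 there is a constant $\beta\ge1$ such that, except with probability $n^\beta/N$, the network contains $M$ disjoint isolated copies with

$$2^k\le n^\beta,\qquad M2^{-k}\ge Nn^{-\beta}.$$

Put $K=2\beta+1$. By a union bound, this holds w.h.p. for all $2\le n\le N^{1/K}$ simultaneously.

If any copy starts on the cycle given by Lemma 4, the eventual cycle length is divisible by $n$. The fraction of initial states in which no copy does so is at most $(1-2^{-k})^M\le\exp(-Nn^{-\beta})$.

To count cycles, we sum the reciprocal of the period over all periodic states. Fix a periodic state of the neurons outside the copies, of period $\ell_0$. Among its periodic extensions, a fraction at most $(1-2^{-k})^M$ have a period not divisible by $n$.

Every such extension has period between $\ell_0$ and $\Lambda\ell_0$, where $\Lambda$ is the least common multiple of the cycle lengths of the motif. These lengths sum to at most $2^k$, so $\ln\Lambda\le2^k$. The fraction of cycles whose length is not divisible by $n$ is therefore at most

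$$\Lambda(1-2^{-k})^M\le\exp\big(n^\beta-Nn^{-\beta}\big)\le\exp(-N/n^K).$$

In the last step we used $N\ge n^K$, which makes both $n^\beta$ and $Nn^{-K}$ at most $\tfrac12Nn^{-\beta}$. This proves (i).

For (ii), take the chain of Lemma 3 with $n=4$ and hold its ends by constant pairs. This motif has a state of period exactly 8, so its own $Z_8$ strictly exceeds its own $Z_4$. By Lemma 1 it has w.h.p. at least a constant times $N$ disjoint isolated copies. Since $Z_L$ is multiplicative over independent factors and $Z_8\ge Z_4$ for the remaining factor, the claim follows. ∎
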